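# A direct Cauchy proof for two cyclic projection algorithms in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huyen, Ha and Tuyen proved that a hybrid and a shrinking projection algorithm, with bounded inertial parameters and a control that selects every index with bounded gaps, converge strongly to the nearest solution of a consistent finite split system of cocoercive equations. We give one short proof of both theorems under the original hypotheses. The key observation is that each cutting half-space contains all sufficiently late iterates, even if the algorithm has discarded it. It follows that the iterates form a Cauchy sequence. The proof uses no weak convergence, no demiclosedness principle and no extraction of subsequences.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C25.

*Key words and phrases.* Hybrid projection method, shrinking projection method, cocoercive operator, Cauchy sequence.

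## 1. Introduction

This note deals with the split common solution problem for monotone operator equations, in the setting of Huyen, Ha and Tuyen [5]. Let $J=\{0,1,\dots,N\}$. The standing assumptions are as follows.

**(O1)** For every $i\in J$, a real Hilbert space $\mathbb H_i$ and a vector $f_i\in\mathbb H_i$ are given.

**(O2)** Every $\mathbb F_i:\mathbb H_i\to\mathbb H_i$ is cocoercive: for some $\gamma_i>0$,
$$\langle \mathbb F_i u-\mathbb F_i v,u-v\rangle\ge\gamma_i\|\mathbb F_i u-\mathbb F_i v\|^2,\qquad \forall u,v\in\mathbb H_i.$$

**(O3)** Every $\mathbb L_i:\mathbb H_0\to\mathbb H_i$ is bounded and linear, and $\mathbb L_0$ is the identity.

**(O4)** The solution set $\Xi=\{p\in\mathbb H_0:\mathbb F_i(\mathbb L_ip)=f_i\text{ for all }i\in J\}$ is nonempty.

The main results of [5], Theorems 3.1 and 3.2, state that two inertial cyclic algorithms converge strongly to the point of $\Xi$ nearest to the starting point. The first is a hybrid method in the line of Haugazeau [4], Solodov and Svaiter [10], and Nakajo and Takahashi [9]. It keeps only two half-spaces at a time. The second is a shrinking method of the type introduced by Takahashi, Takeuchi and Kubota [12], and keeps all its cuts.

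For shrinking methods a simple argument is known: the sets are nested, so the iterates form a Cauchy sequence. The closest earlier work for our purposes is that of Bauschke, Chen and Wang [1], who dispense with demiclosedness in this way; see also [5, Theorem 3.2]. Su and Qin [11] obtain a Cauchy sequence by altering the hybrid method so that its sets become nested.

The sets of the unaltered hybrid method need not be nested, and the established proof goes through the weak topology. It extracts a weak cluster point, shows by demiclosedness that this point is a solution, identifies it by weak lower semicontinuity of the norm, and then upgrades to strong convergence of the whole sequence. This is the route taken in [5]. It also underlies the abstract principles of Combettes [3] and of Bauschke and Combettes [2], which give the shortest earlier proof known to us, and their recent inertial [7] and stochastic [6] versions. Two questions arise.

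**(Q1)** Can the iterates of the unaltered hybrid algorithm be shown directly to form a Cauchy sequence?

**(Q2)** Can the same argument handle the shrinking algorithm at no extra cost?

Both answers are yes. Every proper cut contains the solutions with a positive margin. By monotonicity, it therefore contains a tail of any bounded sequence whose residuals tend to zero, and the iterates themselves form such a sequence. This property does the work of nestedness.

Section 2 collects the elementary facts we need. Section 3 recalls the two algorithms and proves their convergence in a single theorem.

## 2. Preliminaries

If a subset $C$ of $\mathbb H_0$ has exactly one point nearest to $x$, that point is denoted by $P_C(x)$. We use two textbook results. The first is Banach's contraction principle. The second is the projection theorem: if $C$ is nonempty, closed and convex, then $P_C(x)$ exists and
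$$\langle x-P_C(x),v-P_C(x)\rangle\le0,\qquad\forall v\in C. \tag{2.1}$$

Define $\mathbb G_i:\mathbb H_0\to\mathbb H_0$ and a constant $\kappa$ by
$$\mathbb G_ix=\mathbb L_i^*\big(\mathbb F_i(\mathbb L_ix)-f_i\big),\qquad \kappa=\max_{i\in J}\frac{\|\mathbb L_i\|^2}{\gamma_i}.$$
The next lemma is standard. The contraction argument in part (iii) is Zarantonello's [13].

**Lemma 2.1.** *Under* (O1)–(O4), *the following hold.*

(i) *Each $\mathbb G_i$ is $\kappa$-Lipschitz and monotone, that is, $\langle\mathbb G_iu-\mathbb G_iv,u-v\rangle\ge0$ for all $u,v$.*

(ii) *$\Xi$ is the set of common zeros of the operators $\mathbb G_i$.*

(iii) *For all $i\in J$ and $y\in\mathbb H_0$, exactly one $z\in\mathbb H_0$ satisfies $z+\mathbb G_iz=y$.*

*Proof.* (i) By (O2) and the Cauchy–Schwarz inequality, $\mathbb F_i$ is $\gamma_i^{-1}$-Lipschitz, so $\mathbb G_i$ is $\kappa$-Lipschitz. Also by (O2),
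$$\langle\mathbb G_iu-\mathbb G_iv,u-v\rangle\ge\gamma_i\|\mathbb F_i(\mathbb L_iu)-\mathbb F_i(\mathbb L_iv)\|^2\ge 0. \tag{2.2}$$

(ii) Each $\mathbb G_i$ vanishes on $\Xi$. Conversely, if $\mathbb G_iu=0$, then (2.2) with $v\in\Xi$ gives $\mathbb F_i(\mathbb L_iu)=f_i$.

(iii) The solutions are the fixed points of $Tz=(\kappa^2z-\mathbb G_iz+y)/(1+\kappa^2)$. This map is a contraction, since expanding the square and using (i) gives
$$\|Tu-Tv\|^2\le\frac{\kappa^4+\kappa^2}{(1+\kappa^2)^2}\|u-v\|^2=\frac{\kappa^2}{1+\kappa^2}\|u-v\|^2.\qquad\square$$

## 3. Main results

As in [5], let $c:\{0,1,2,\dots\}\to J$ be an *index control mapping*. This means that for each $i\in J$ there is an integer $M_i\ge1$ such that any $M_i$ consecutive values of $c$ include $i$.

### 3.1. Hybrid and shrinking projection algorithms

The two algorithms of [5] differ only in the set onto which they project, so we state them together.

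**Algorithms 1 and 2.**

**Step 1.** Fix bounded real sequences $\{\varrho_{t,n}\}_{n\ge0}$ for $t=1,\dots,k$, and any points $x_{-k},\dots,x_0\in\mathbb H_0$. Put $\mathcal C_{-1}=\mathbb H_0$ and $n=0$.

**Step 2.** Put
$$y_n=x_n+\sum_{t=1}^k\varrho_{t,n}(x_{n+1-t}-x_{n-t}).$$

**Step 3.** Let $z_n$ solve $z_n+\mathbb G_{c(n)}z_n=y_n$.

**Step 4.** Put
$$
\begin{aligned}
\mathcal A_n&=\{v\in\mathbb H_0:\|z_n-v\|\le\|y_n-v\|\},\\
\mathcal B_n&=\{v\in\mathbb H_0:\langle x_0-x_n,v-x_n\rangle\le0\},\\
\mathcal C_n&=\mathcal A_0\cap\dots\cap\mathcal A_n .
\end{aligned}
$$

**Step 5.** Put $x_{n+1}=P_{\mathcal D_n}(x_0)$, where
$$\mathcal D_n=\begin{cases}\mathcal A_n\cap\mathcal B_n&\text{in Algorithm 1 (hybrid)},\\ \mathcal C_n&\text{in Algorithm 2 (shrinking)}.\end{cases}$$

**Step 6.** Increase $n$ by one and return to Step 2.

Each $\mathcal A_n$ and each $\mathcal B_n$ is a closed half-space or all of $\mathbb H_0$. We need one relation for each of these sets. Write $r_m=\|x_m-x_0\|$. Expanding $\|v-x_0\|^2$ about $x_m$ gives
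$$\|v-x_m\|^2\le\|v-x_0\|^2-r_m^2,\qquad\forall v\in\mathcal B_m. \tag{3.1}$$
Expanding $\|y_m-v\|^2$ about $z_m$, and using Step 3 and monotonicity, gives for every $v\in\mathbb H_0$
$$
\begin{aligned}
\|y_m-v\|^2-\|z_m-v\|^2&=\|y_m-z_m\|^2+2\langle\mathbb G_{c(m)}z_m,\,z_m-v\rangle\\
&\ge\|y_m-z_m\|^2+2\langle\mathbb G_{c(m)}v,\,z_m-v\rangle .
\end{aligned}\tag{3.2}
$$

**Proposition 3.1.** *Under* (O1)–(O4), *both algorithms are well defined, and for all $n\ge0$,*
$$\Xi\subset\mathcal C_{n-1}\subset\mathcal B_n,\qquad x_{n+1}\in\mathcal A_n\cap\mathcal B_n .$$

*Proof.* Suppose that $x_0,\dots,x_n$ are defined and that $\Xi\subset\mathcal C_{n-1}\subset\mathcal B_n$. This holds for $n=0$, since $\mathcal B_0=\mathbb H_0$. Lemma 2.1(iii) provides $z_n$, and (3.2) with $v\in\Xi$ shows that $\Xi\subset\mathcal A_n$. Hence, for either choice of $\mathcal D_n$,
$$\Xi\subset\mathcal C_n\subset\mathcal D_n\subset\mathcal A_n\cap\mathcal B_n .$$
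Thus the closed convex set $\mathcal D_n$ is nonempty, and $x_{n+1}$ exists and lies in $\mathcal A_n\cap\mathcal B_n$. Finally, (2.1) says that $\mathcal D_n\subset\mathcal B_{n+1}$, which completes the induction. $\square$

### 3.2. Strong convergence

The following statement comprises Theorems 3.1 and 3.2 of [5].

**Theorem 3.1.** *Assume* (O1)–(O4). *Let $c$ be an index control mapping and let the sequences $\{\varrho_{t,n}\}$ be bounded. Then $P_\Xi(x_0)$ exists, and the iterates $x_n$ of either algorithm converge strongly to it.*

*Proof.* There are three claims.

**Claim 1.** *The sequence $\{r_n\}$ is nondecreasing with a finite limit $r$, and $\mathbb G_ix_n\to0$ for every $i\in J$.*

By Proposition 3.1, $\mathcal B_n$ contains every $p\in\Xi$ and also $x_{n+1}$. So (3.1) gives
$$r_n\le\|p-x_0\|,\qquad\|x_{n+1}-x_n\|^2\le r_{n+1}^2-r_n^2 .$$
Hence $r_n\uparrow r<\infty$ and $x_{n+1}-x_n\to0$. Since the $\varrho_{t,n}$ are bounded, $y_n-x_n\to0$. Since $x_{n+1}\in\mathcal A_n$, we have $\|z_n-x_{n+1}\|\le\|y_n-x_{n+1}\|\to0$, so $z_n-x_n\to0$ too.

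Fix $i$. For each $n$, choose $n'$ with $n\le n'<n+M_i$ and $c(n')=i$. Then $x_{n'}-x_n\to0$, because it is a sum of fewer than $M_i$ consecutive steps. As $\mathbb G_iz_{n'}=y_{n'}-z_{n'}$, we obtain
$$\|\mathbb G_ix_n\|\le\|y_{n'}-z_{n'}\|+\kappa\|z_{n'}-x_n\|\to0 .$$

**Claim 2.** *For each fixed $m$, we have $x_n\in\mathcal A_m$ for all sufficiently large $n$.*

If $y_m=z_m$, then $\mathcal A_m=\mathbb H_0$. Otherwise, put $v=x_n$ in (3.2). By Claim 1, $\{x_n\}$ is bounded and $\mathbb G_{c(m)}x_n\to0$ as $n\to\infty$. The lower bound in (3.2) therefore tends to $\|y_m-z_m\|^2>0$. Hence $\|y_m-x_n\|>\|z_m-x_n\|$ for all large $n$.

**Claim 3.** *The sequence $\{x_n\}$ is Cauchy, and its limit is $P_\Xi(x_0)$.*

Fix $m$. Applying Claim 2 to the finitely many sets $\mathcal A_0,\dots,\mathcal A_{m-1}$, we get $x_n\in\mathcal C_{m-1}\subset\mathcal B_m$ for all large $n$. For these $n$, (3.1) yields
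$$\|x_n-x_m\|^2\le r^2-r_m^2 .$$
Since $r_m\to r$, there are arbitrarily small balls that contain a tail of the sequence. So $\{x_n\}$ is Cauchy.

Let $q$ be its limit. By Claim 1 and continuity, $\mathbb G_iq=0$ for all $i$, so $q\in\Xi$ by Lemma 2.1(ii). For any $p\in\Xi$, put $v=p$ in (3.1) and let $m\to\infty$:
$$\|q-x_0\|^2+\|p-q\|^2\le\|p-x_0\|^2 .$$
Thus $q$ is the unique point of $\Xi$ nearest to $x_0$. $\square$

**Remark 3.1.** Proposition 3.1 and Claim 1 are the usual opening steps for hybrid methods; compare [2, 5, 7, 10]. The estimate in Claim 3 is the one used for nested sets in [1]. Testing monotonicity against a fixed point of the graph, as in (3.2), is a device going back to Minty [8]. Our contribution is Claim 2 and its use to carry the Cauchy argument over to the hybrid method. We have not found this in the literature.

Claims 2 and 3 replace the entire weak cluster point analysis of [5] (Claims 4 and 5 in the proof of Theorem 3.1 there), as well as the separate proof of its Theorem 3.2. We do not need the Kadec–Klee property, the surjectivity theorem for coercive monotone operators, or the convexity of $\Xi$, all of which are quoted in [5].

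**Remark 3.2.** The margin $\|y_m-z_m\|^2$ in Claim 2 is present because the boundary of $\mathcal A_m$ bisects the segment from $y_m$ to $z_m$. The abstract schemes of [2, 3] also allow cuts without a margin, and we do not claim a new proof of those more general results.

**Remark 3.3.** If $\mathcal T_i:\mathbb H_i\to\mathbb H_i$ is nonexpansive, then $I-\mathcal T_i$ is $\tfrac12$-cocoercive. Taking $\mathbb F_i=I-\mathcal T_i$ and $f_i=0$ in Theorem 3.1 therefore gives Corollaries 3.1 and 3.2 of [5] on consistent split common fixed point problems. As explained in [5, Remarks 3.4 and 3.5], these cover the split feasibility, common zero and common minimizer problems with multiple output sets.

## 4. Conclusions

Under the hypotheses of [5], the hybrid iterates eventually satisfy each cut that the algorithm has discarded. The elementary Cauchy argument for the shrinking method therefore applies to the hybrid method as well. Both convergence theorems follow from one proof, whose only outside ingredients are the projection theorem and the contraction principle.
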